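# Posterior Sampling and Exact Recovery in General Hypergraph Block Models with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Logarithmically many samples at each node are known to shift the exact recovery threshold of the stochastic block model. This paper shows that they also make Bayesian inference tractable in a much larger class of models. The $n$ nodes carry independent labels, which are observed through known, possibly different channels on the hyperedges of a hypergraph of bounded arity. We assume that every label has probability at least $n^{-o(1)}$, that each channel has likelihood ratios at most $n^{o(1)}$, and that the observations shared by any two nodes carry $o(\log n)$ nats, measured in Rényi divergence of growing order. The hypergraph and the channels are otherwise arbitrary. Given $\Omega(\log n)$ informative samples per node, we sample the posterior in polynomial time, to any inverse polynomial accuracy in expected total variation. The optimal probability of exact recovery is therefore attained efficiently, up to the same accuracy. Under a quasi-polynomial planted clique hypothesis, the order $\log n$ is necessary for this class: with $o(\log n)$ samples, it contains a model, with one label of frequency $n^{-o(1)}$, in which exact recovery is solvable but not in polynomial time.**

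## I. Introduction

In the stochastic block model (SBM) [2], hidden node labels determine the probabilities of the edges of a random graph. The threshold for recovering every label was found in [3], [4] for two communities and in [5] for several. The effect of additional data at the nodes, called side information, was determined in [6], [7], and further models and algorithms appear in [8], [9]. Sima, Zhao and Huang [1] considered two equal communities with $\gamma\log n$ i.i.d. samples per node. They gave a semidefinite program that attains the threshold, and asked about more general cases.

Each of these algorithms is built for a particular family of models. This leaves a basic question open: how many samples per node guarantee that optimal inference is efficient, whatever the network and however its observations depend on the labels? The question matters most for observations that involve three or more nodes, such as noisy parity checks, where large gaps between statistical and efficient recovery are conjectured. It also makes sense below the recovery threshold, where the object to compute is the posterior distribution.

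Several works answer parts of it. For binary labels with noisy edge and node observations, [10], [11] bound the Hamming error on special classes of graphs. Local algorithms for the sparse SBM with side information are analyzed in [12]. The posterior of spiked matrix models is sampled in Wasserstein distance in [13]. For Gaussian $\mathbb Z_2$ synchronization it is sampled in total variation in [14], with side information of large constant strength, and in [15], with none. These results need less side information than ours, but they concern specific ensembles. Closest in spirit is [16], which treats Ising models on graphs of bounded degree with strong random fields. We know of no earlier guarantee that allows arbitrary degrees, general channels and higher arity.

We make two contributions. First, for every model that meets the three conditions in the abstract, $\Omega(\log n)$ informative samples per node allow the posterior to be sampled in polynomial time. This gives asymptotically optimal exact recovery without knowledge of any threshold. It also covers the balanced model of [1] on both sides of its threshold. Second, under a planted clique hypothesis, $o(\log n)$ samples do not suffice for the same class. The sample size studied in [1] is thus the order at which the whole class becomes tractable.

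The samples leave polynomially many nodes in doubt, and these nodes interact. On a complete graph with couplings of size $n^{-1/2}$, their total absolute influence on a node can be polynomially large, so cancellation must be used. Our algorithm truncates a recursion of the type introduced by Weitz [17], which was extended to several labels in [18] and applied to decoding in [19]. We arrange it so that every subproblem is itself a Bayesian prediction problem. The errors then form martingales and add in squares. Accounting for observations one at a time in this way is inspired by information percolation [20], [21].

Section II defines the model and proves three lemmas. Section III states the sample requirement and proves its converse part. Section IV presents and analyzes the sampler. Section V treats the balanced constraint, and Section VI concludes.

## II. Preliminaries

Each node $i\in\{1,\dots,n\}$ has an independent label $Y_i\in\{1,\dots,k\}$ with distribution $\pi_i$. Let $\mathcal E$ be a family of sets of nodes, called hyperedges, each of size between $2$ and a constant $r$. Given $Y$, we observe independent variables

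- $Z_e\sim Q_e(\cdot|Y_e)$ for $e\in\mathcal E$, with values in a finite set;
- $X_i\sim P_{i,Y_i}$ for each node $i$, with values in a countable set.

The model is fixed before the labels are drawn. Let $\rho_i(a)=\mathbb P(Y_i=a|X_i)$. The posterior is

$$\mathbb P(Y=y|X,Z)\propto\prod_i\rho_i(y_i)\prod_{e\in\mathcal E}Q_e(Z_e|y_e).\tag{1}$$

An algorithm receives $Z$, the vectors $\rho_i$ and the tables $Q_e$. Polynomial time means polynomial in $n$ and in the size of this input.

**Definition 1** (Admissible model). *Fix sequences $2\le K=n^{o(1)}$ and $2\le q\to\infty$. Let*

$$R_e=\max_{y,y'}\frac1{q-1}\log\sum_zQ_e(z|y)^qQ_e(z|y')^{1-q}.$$

*A model is admissible if*

*(A1) $\pi_i(a)\ge1/K$ for all $i,a$;*

*(A2) $Q_e(z|y)\le KQ_e(z|y')$ for all $e,z,y,y'$;*

*(A3) $\sum_{e\ni i,j}R_e\le\log K$ for all $i\ne j$.*

*Its side information has exponent $c\in(0,1]$ if*

$$\sum_x\sqrt{P_{i,a}(x)P_{i,b}(x)}\le n^{-c}\quad\text{for all } i \text{ and } a\ne b.\tag{2}$$

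Condition (2) holds when $X_i$ consists of $\gamma\log n$ i.i.d. samples from one of $k$ distributions whose pairwise Hellinger distances are bounded below. No condition limits the degree of a node or the total information about it.

For graphs, (A3) follows from (A2). The same is true, after enlarging $K$, when each pair of nodes lies in a bounded number of hyperedges. This includes noisy parity checks, and any other predicates observed with constant noise, on such hypergraphs. The hypergraph SBM with comparable hyperedge probabilities and expected degree at most $n^{1-\Omega(1)}$ satisfies (A2) and (A3) with $q=\log\log n$.

**Definition 2** (Exact recovery). *Exact recovery is solvable if some estimator satisfies $\mathbb P(\hat Y=Y)\to1$. It is efficiently solvable if a randomized polynomial time algorithm does so.*

We write $x\lesssim y$ if $x\le n^{o(1)}y$ with a deterministic factor. Thus $K$, $k$ and $\log n$ are all $\lesssim1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. All bounds are uniform over indices and over admissible models with the given $K,q,r,c$, so polynomially many such events can be intersected. By a diagonal argument, $x\lesssim y$ holds w.o.p. if $\mathbb P(x>n^\delta y)\le n^{-B}$ for all fixed $\delta,B>0$ and large $n$.

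Let $Q_e^0$ be the uniform average of the distributions $Q_e(\cdot|y)$, and let $\mathbb E_0$ denote expectation over $z\sim Q_e^0$. Put $\ell_e(y)=Q_e(z|y)/Q^0_e(z)\in[1/K,K]$. This is a function of $z$, evaluated at $Z_e$ unless it appears under $\mathbb E_0$. For a node $i\in e$, we write $\ell_e(a,y)$ when $i$ has label $a$ and the other nodes have labels $y$. Define

$$t_{e,i}(a,b)=\max_y\big(\ell_e(a,y)-\ell_e(b,y)\big)^2,\quad s_{e,i}(a,b)=\mathbb E_0\,t_{e,i}(a,b),\quad S_i(a,b)=\sum_{e\ni i}s_{e,i}(a,b).\tag{3}$$

The first lemma follows from an inequality of Bercu and Touati [22].

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be polynomially many, polynomially bounded martingale differences, and let $\mathcal V=\sum_h(\xi_h^2+\mathbb E[\xi_h^2|\text{past}])$. For each fixed $B$, w.o.p. $(\sum_h\xi_h)^2\lesssim\mathcal V+n^{-B}$.*

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, we have $\mathbb E\exp(\lambda\sum_h\xi_h-\lambda^2\mathcal V/2)\le1$ for every real $\lambda$. The exponent is therefore at most $\log^2n$ w.o.p., simultaneously for $O(\log n)$ values $\lambda=\pm2^j$. Choose the appropriate sign, with $|\lambda|$ within a factor $2$ of $(\mathcal V+n^{-B})^{-1/2}$. □

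Call a convex combination of the distributions $Q_e(\cdot|y)$ a *mixture*. By convexity, the Kullback–Leibler (KL) divergence between two mixtures is at most $R_e$.

**Lemma 2.** *In an admissible model:*

*(a) $\hat s_e:=\mathbb E_0\max_{y,y'}(\ell_e(y)-\ell_e(y'))^2\lesssim R_e$.*

*(b) Condition on $(X,Y)$. Let $\mathcal F$ be a family of hyperedges that all contain two given nodes, and let $f_e,g_e$ be mixtures. Then w.o.p. $\big|\sum_{e\in\mathcal F}\log(f_e(Z_e)/g_e(Z_e))\big|\le o(\log n)$.*

*Proof.* For each pair $y,y'$,

$$\mathbb E_0(\ell_e(y)-\ell_e(y'))^2\le4K\sum_z\big(\sqrt{Q_e(z|y)}-\sqrt{Q_e(z|y')}\big)^2\le4KR_e.$$

Summing over the at most $k^{2r}$ pairs gives (a).

For (b), let $Q=Q_e(\cdot|Y_e)$. By convexity, the conditional means of $(f_e/Q)^q$ and $(Q/g_e)^{q-1}$ are at most $e^{(q-1)R_e}$. By independence, (A3) and Markov's inequality, each of $\prod f_e/Q$ and $\prod Q/g_e$ exceeds $Kn^\delta$ with probability at most $n^{-\delta(q-1)}$. Exchanging $f_e$ and $g_e$ gives the other direction. □

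We next compare two distributions for the label of node $i$. For $e\ni i$, let $\bar\ell_e(a)=\sum_y\ell_e(a,y)\prod_{j\in e\setminus i}\rho_j(y_j)$. For a set $\Pi$ of nodes with $i\notin\Pi$, let

$$\mu_i(a)\propto\rho_i(a)\prod_{e\ni i}\ell_e(a,Y),\qquad \nu_i^\Pi(a)\propto\rho_i(a)\prod_{e\ni i,\ e\cap\Pi=\emptyset}\bar\ell_e(a).\tag{4}$$

Thus $\mu_i$ is the posterior of $Y_i$ given the data and all other labels, while $\nu_i^\Pi$ is computable from the data.

**Lemma 3.** *Consider an admissible model with side information of exponent $c$, and fix $B$. W.o.p., for all $i$, $b$ and $\Pi\not\ni i$ with $|\Pi|\le B$:*

*(a) $\mu_i(b)\lesssim\nu_i^\Pi(b)+n^{-B}$ and $\nu_i^\Pi(b)\lesssim\mu_i(b)+n^{-B}$;*

*(b) if $\nu_i^\Pi(b)\ge n^{-B}$, then $S_i(Y_i,b)\lesssim1$.*

*Proof.* Fix $i$, condition on $Y_i=a$, and fix $b\neq a$. Sums over $e$ run over hyperedges containing $i$. Abbreviate the quantities in (3) to $t_e,s_e,S$. For $j\ne i$, let $M_j=\sum_{e\ni j}s_e$. Then $\sum_jM_j\le rS$, and $M_j\lesssim1$ by Lemma 2(a) and (A3). Put

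$$V_e=\log\frac{\ell_e(b,Y)}{\ell_e(a,Y)},\qquad U_e=\log\frac{\bar\ell_e(b)}{\bar\ell_e(a)},\qquad V=\sum_eV_e,\qquad U=\sum_eU_e.$$

*Step 1: a large $S$ rules out $b$.* Let

$$h_e(Y)=\frac12\sum_z\big(\sqrt{Q_e(z|a,Y)}-\sqrt{Q_e(z|b,Y)}\big)^2,\qquad h=\sum_eh_e.$$

Then $\mathbb E[e^{V/2}|Y]\le e^{-h}$. By (A2), $h_e\lesssim s_e\lesssim\sum_yh_e(y)$. By (A1), each labeling of $e\setminus i$ has probability at least $K^{-r}$, so $\mathbb Eh\gtrsim S$. Changing $Y_j$ changes $h$ by $\lesssim M_j$, and $\sum_jM_j^2\lesssim S$. The bounded differences inequality, followed by Markov's inequality, gives a deterministic $L=n^{o(1)}$ with

$$\mathbb P(V>-S/L)\le2e^{-S/L}.\tag{5}$$

*Step 2: $U$ is close to $V$.* We show that w.o.p.

$$|U-V|\le o(\log n)+n^{-c/9}S.\tag{6}$$

Let $u_j=1-\rho_j(Y_j)$, $\bar u_j=\mathbb E[u_j|X_j]$ and $u_e=\sum_{j\in e\setminus i}u_j$. The bound $\rho_j(b')\le\sqrt{\rho_j(b')/\rho_j(Y_j)}$ and (2) give $\mathbb Eu_j\le kn^{-c}$.

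Write $e^{U_e}-1$ and $e^{V_e}-1$ as fractions with denominators $\bar\ell_e(a)$ and $\ell_e(a,Y)$. Their numerators are at most $\sqrt{t_e}$ in absolute value and differ by at most $2u_e\sqrt{t_e}$. Their denominators differ by at most $Ku_e$. Hence $W_e=U_e-V_e$ satisfies

$$|U_e|,|V_e|\lesssim\sqrt{t_e},\qquad|W_e|\lesssim u_e\sqrt{t_e},\qquad|W_e|\le2\log K.\tag{7}$$

Split $\mathbb E[W_e|X,Y]=g_e+\kappa_e$, where

$$g_e=\mathbb E_0\big[(\ell_e(a,Y)-\bar\ell_e(a))U_e\big],\qquad\kappa_e=\mathbb E_0\big[\bar\ell_e(a)U_e-\ell_e(a,Y)V_e\big].$$

For every $y$, both $\mathbb E_0[\ell_e(a,y)U_e]$ and $\kappa_e$ are differences of two KL divergences between mixtures. They therefore lie in $[-R_e,R_e]$, and $|\mathbb E[W_e|X,Y]|\le2R_e$. With $\phi(x)=e^x-1-x$, we also have

$$\kappa_e=\mathbb E_0[\ell_e(a,Y)\phi(V_e)-\bar\ell_e(a)\phi(U_e)].$$

So (7) gives $|\kappa_e|\lesssim u_es_e$.

Let $J=\{j:M_j>n^{-c/4}(1+S)\}$, so that $|J|\le rn^{c/4}$. Let $J^*=\{j\in J:u_j>n^{-c/2}\}$. Then $\mathbb P(|J^*|\ge N_0)\le(rkn^{-c/4})^{N_0}$. For any prescribed inverse polynomial failure probability, we may thus assume that $|J^*|$ is bounded by a constant. A Chernoff bound for independent terms gives, w.o.p.,

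$$\Theta:=\sum_{j\notin J}M_j(u_j+\bar u_j)+\sum_{j\in J\setminus J^*}M_ju_j\lesssim n^{-c/4}(1+S).\tag{8}$$

We now bound three contributions to $U-V$.

First, consider the terms $W_e-g_e=(W_e-\mathbb E[W_e|X,Y])+\kappa_e$ for hyperedges meeting $J^*$. By Lemma 2(b) and (A3), each node of $J^*$ contributes $o(\log n)$.

Second, consider the same terms for the other hyperedges. Here $\sum|\kappa_e|\lesssim\Theta$. Given $(X,Y)$, the variables $W_e-\mathbb E[W_e|X,Y]$ are independent and bounded by $4\log K$, with total variance $\lesssim\Theta$. Take $\lambda=c\log n/(32\log K)$, which tends to infinity. The logarithmic moment generating function of their sum at $\pm\lambda$ is $\lesssim n^{c/8}\Theta$. Hence this sum has absolute value at most $\delta\log n+n^{c/8+o(1)}\Theta$, except with probability $2n^{-\lambda\delta}$.

Third, $\sum_eg_e=\Psi(Y)-\mathbb E[\Psi(Y)|X]$, where $\Psi(y)=\sum_e\mathbb E_0[\ell_e(a,y)U_e]$. Let $\Delta_j$ be the largest change in $\Psi$ caused by changing $y_j$. Then $\Delta_j\le2\log K$, and by Cauchy–Schwarz,

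$$\Delta_j\lesssim\sum_{e\ni j}\sqrt{\hat s_es_e}\lesssim\sqrt{M_j}.$$

Given $X$, reveal the independent labels one at a time. The resulting martingale differences satisfy $|d_j|\le\Delta_ju_j$ and $\mathbb E[d_j^2|\text{past}]\le\Delta_j^2\bar u_j$. Therefore

$$\sum_{j\in J}|d_j|\le2(|J^*|+rn^{-c/4})\log K,$$

while Lemma 1 gives $(\sum_{j\notin J}d_j)^2\lesssim\Theta+n^{-c}$ w.o.p. Together with (8), these three bounds prove (6).

*Step 3: conclusion.* By Lemma 2(b), removing the hyperedges that meet $\Pi$ changes $U$ by $o(\log n)$. So (6) also holds for the reduced sum, which we again call $U$. The odds of $b$ against $a$ under $\mu_i$ and $\nu_i^\Pi$ are $e^V$ and $e^U$, respectively, times $\rho_i(b)/\rho_i(a)$. This last ratio has conditional mean at most $K$.

If $S\ge L\log^2n$, then (5) and (6) show that w.o.p. both odds are at most $e^{-\Omega(\log^2n)}$. This proves (b). If $S<L\log^2n$, the two odds agree up to a factor $n^{o(1)}$. Normalizing gives (a). □

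## III. The Number of Samples Needed for Efficient Recovery

The converse uses the following assumption.

**Hypothesis 1.** *Form $G_N$ by selecting each of $N$ nodes independently with probability $p=1/\lceil N^{2/3}\rceil$, joining all selected pairs, and joining every other pair independently with probability $1/2$. No randomized algorithm with running time $N^{O(\sqrt{\log N})}$ finds a clique of size at least $N^{1/4}$ in $G_N$ with probability tending to $1$.*

The best known algorithms take time $N^{\Theta(\log N)}$. Hardness at that stronger level is conjectured in [23].

**Theorem 1.** *(i) Fix $r$, $c$ and an integer $A\ge1$. There is a randomized polynomial time algorithm such that, for admissible models with side information of exponent $c$ and all large $n$,*

$$\mathbb P(\hat Y=Y)\ge\mathbb E\max_y\mathbb P(Y=y|X,Z)-n^{-A}.$$

*In particular, exact recovery is efficiently solvable whenever it is solvable.*

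*(ii) Assume Hypothesis 1, and let $m=m(n)=o(\log n)$ be computable in polynomial time. There is an admissible model with $r=k=2$, and with $m$ i.i.d. samples per node from one of two fixed distinct distributions, in which exact recovery is solvable but not efficiently solvable.*

**Remark 1.** *The expectation in (i) is the best success probability of any estimator. The model in (ii) has a label of frequency $n^{-o(1)}$, as (A1) permits. Part (ii) does not rule out fewer samples when all label frequencies are bounded below by a constant.*

### A. Proof of Theorem 1

Part (i) uses the sampler of Theorem 2, proved in Section IV, with $A+1$ in place of $A$. Draw $T=n^{A+1}$ labelings and return the one of largest weight in (1).

Let $p^*$ be the posterior probability of a posterior mode, and let $\hat p$ be its probability under the sampler. Let $\Delta$ be the total variation distance between the sampler and the posterior. Given the data, the loss in success probability is at most

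$$p^*(1-\hat p)^T\le\Delta+\hat p(1-\hat p)^T\le\Delta+1/T.$$

Taking expectations proves (i).

For (ii), let $N=\lfloor\exp((\log n)^{2/3})\rfloor$, take $p$ as in Hypothesis 1, and use the labels $0$ and $1$. The samples of a node with label $0$ are fair bits. Those of a node with label $1$ all equal $1$. Call a node a *candidate* if all its samples equal $1$.

Choose the frequency $\pi$ of label $1$ so that $\pi/\theta=p$, where $\theta=\pi+(1-\pi)2^{-m}$ is the probability of being a candidate. Then $\pi\ge p2^{-m}=n^{-o(1)}$. Partition the nodes into blocks with sizes between $N/(4\theta)$ and $N/(2\theta)$. For each pair within a block, observe an edge with probability $1/2$ if both labels are $1$, and with probability $1/4$ otherwise. This model is admissible.

Since $N^{1/3}\gg\log n$, with high probability every block has at most $N$ candidates and at least $N^{1/4}$ nodes with label $1$. Suppose a block has $s\ge N^{1/4}$ such nodes. A labeling at Hamming distance $d$ from the truth changes the distribution of $\Omega(sd)$ pairs. By the Bhattacharyya bound, maximum likelihood from the edges fails on this block with probability at most $\sum_{d\ge1}n^de^{-\Omega(sd)}=o(1/n)$. So exact recovery is solvable.

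Now suppose it is efficiently solvable. Given $G_N$, take $n=\lceil\exp((\log N)^{3/2})\rceil$ and draw $X$ from its marginal distribution. Given $X$, the candidates have label $1$ independently with probability $p$, and all other nodes have label $0$.

Identify the candidates of the first block with the first nodes of $G_N$, and keep each edge among them with probability $1/2$. Such thinning is standard in planted clique reductions; see [24]. Join the other pairs in this block with probability $1/4$, and simulate the other blocks directly. The result follows the model, up to an event of vanishing probability. Exact recovery then yields a clique of size at least $N^{1/4}$ in time $n^{O(1)}=N^{O(\sqrt{\log N})}$. This contradicts Hypothesis 1. □

**Remark 2.** *The same construction with $m=\lceil\frac12\log_2n\rceil$ and $N=\lfloor n^{1/4}\rfloor$ has side information of exponent $1/4$ and violates only (A1). Efficient exact recovery in it would find planted cliques in polynomial time. So an initial estimate with error rate $n^{-c}$ does not by itself make inference easy.*

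## IV. The Sampling Algorithm

We first derive an exact recursion for posterior marginals. A *state* $\sigma$ consists of

- a set $\Pi$ of pinned nodes, with labels $y_\Pi$;
- a set $\mathcal R\subseteq\mathcal E$ of retained hyperedges, containing every hyperedge that avoids $\Pi$;
- a target node $i\notin\Pi$.

Its data are $(X_j)_{j\notin\Pi}$ and $(Z_e)_{e\in\mathcal R}$. Let $\mathbb P_\sigma=\mathbb P(\cdot|Y_\Pi=y_\Pi)$, and let $\alpha_\sigma$ be the distribution of $Y_i$ under $\mathbb P_\sigma$ given these data. A root state has $\Pi=\emptyset$ and depth $0$.

Fix an order of $\mathcal E$. For $e\in\mathcal R$ containing $i$, let $\mathcal R_e$ be $\mathcal R$ with $e$ and all later hyperedges containing $i$ removed. Let $\mathcal F_e$ be generated by $(X_j)_{j\notin\Pi\cup\{i\}}$ and $(Z_f)_{f\in\mathcal R_e}$. Let $p_e^a$ be the distribution of $Z_e$ under $\mathbb P_\sigma$ given $Y_i=a$ and $\mathcal F_e$. The first of these $\sigma$-fields is independent of $(Y_i,X_i)$, so the chain rule gives

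$$\alpha_\sigma(a)\propto\rho_i(a)\prod_{e\in\mathcal R,\ e\ni i}p_e^a(Z_e).\tag{9}$$

Let $j_1,\dots,j_h$ be the nodes of $e$ outside $\Pi\cup\{i\}$. The *child* $\sigma[e,j_g]$ retains $\mathcal R_e$ and has target $j_g$. In addition to $\Pi$, it pins $i$ to $a$ and $j_1,\dots,j_{g-1}$ to $y_1,\dots,y_{g-1}$; these labels are suppressed in the notation. Its depth is one more than that of $\sigma$. A second use of the chain rule gives

$$p_e^a(z)=\sum_{y_1,\dots,y_h}Q_e(z|y_{\Pi\cap e},a,y_1,\dots,y_h)\prod_{g=1}^h\alpha_{\sigma[e,j_g]}(y_g).\tag{10}$$

The order of the nodes within a hyperedge matters in the analysis. Define

$$\bar t_{e,j}=\sum_{a\ne b}\frac{t_{e,j}(a,b)}{1+S_j(a,b)},\qquad\bar s_{e,j}=\mathbb E_0\,\bar t_{e,j},\qquad\text{so that}\quad\sum_{e\ni j}\bar s_{e,j}\le k^2.\tag{11}$$

We order the nodes of $e$ by decreasing $\bar s_{e,j}$, breaking ties by index. We write $j'\succeq j$ if $j'$ equals $j$ or comes after it.

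Given an integer $A\ge1$, set

$$\beta=c/10,\qquad D=\lceil4(A+2)/c\rceil,\qquad\tau=n^{-(rD+A+2)}.$$

The estimate $\hat\alpha_\sigma$ is computed as follows.

1. Compute $\nu_\sigma=\nu_i^\Pi$ and the list $L_\sigma=\{a:\nu_\sigma(a)\ge\tau\}$.
2. If $\sigma$ has depth $D$, return $\nu_\sigma$ conditioned on $L_\sigma$.
3. Otherwise, for $a\in L_\sigma$, compute $\hat p^a_e$ from (10) with $\hat\alpha$ in place of $\alpha$. Only children whose new pinned labels belong to the corresponding lists are called.
4. Let $\tilde\alpha$ be the distribution on $L_\sigma$ given by (9) with $\hat p_e^a$ in place of $p_e^a$. If $\tilde\alpha\le n^\beta\nu_\sigma$ entrywise, return $\tilde\alpha$. Otherwise return $\nu_\sigma$ conditioned on $L_\sigma$.

The output depends only on the data of $\sigma$ and is supported on $L_\sigma$. For large $n$, it satisfies $\hat\alpha_\sigma\le n^\beta\nu_\sigma$.

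To draw a full labeling, we use the standard sequential reduction [25]. For $i=1,\dots,n$, replace $\rho_j$, for each $j<i$, by the point mass at the label already drawn. Then draw the label of $i$ from the estimate at the root with target $i$. Let $\hat P$ be the distribution of the output.

**Theorem 2.** *Fix $r$, $c$ and $A$. For admissible models with side information of exponent $c$ and all large $n$,*

$$\mathbb E\,d_{\rm TV}\big(\hat P,\ \mathbb P(Y\in\cdot\,|X,Z)\big)\le n^{-A}.\tag{12}$$

*The algorithm visits $n^{O(rA/c)}$ states and runs in polynomial time.*

*Proof of Theorem 2.* A state has at most $rk^rn^{r-1}$ children, and the depth is constant. This proves the bound on the number of states. For rational input, the bit length grows by a polynomial factor per level, so it remains polynomial.

It suffices to show, for every root $\sigma$, that

$$\mathbb E\|\hat\alpha_\sigma-\alpha_\sigma\|_1\le n^{-A-1}.\tag{13}$$

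Indeed, the left side of (12) is at most the sum over $i$ of the expected errors at step $i$ when the earlier labels are the true ones. Step $i$ then operates in the model with $X_j=Y_j$ for $j<i$, which still satisfies (2).

*Step 1: a good event.* Consider any state $\sigma$ of depth at most $D$. Together with its target, it involves at most $rD$ pinned nodes. Let $\alpha'_\sigma=\mathbb P_\sigma(Y_i=\cdot\,|X,Z)$.

Both $\alpha_\sigma$ and $\alpha_\sigma'$ are conditional expectations of $\mu_i$ under $\mathbb P_\sigma$, with respect to $\sigma$-fields that determine $\nu_\sigma$. Since $\mathbb P_\sigma\le K^{rD}\mathbb P$, Lemma 3 holds w.o.p. under $\mathbb P_\sigma$. By Markov's inequality, its conditional failure probability given either $\sigma$-field is $n^{-\omega(1)}$ w.o.p. Taking conditional expectations in Lemma 3(a), we obtain, w.o.p. under $\mathbb P_\sigma$,

$$\alpha_\sigma\lesssim\nu_\sigma+\tau^2,\qquad\nu_\sigma\lesssim\alpha'_\sigma+\tau^2.\tag{14}$$

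For depth less than $D$ and a label $a$, put $\xi_e=\hat p_e^a(Z_e)/p_e^a(Z_e)-1$. The distribution $\hat p_e^a$ is an $\mathcal F_e$-measurable mixture. Under $\mathbb P_\sigma(\cdot|Y_i=a)$, the $\xi_e$ are therefore martingale differences, with $1+\xi_e\in[1/K,K]$. By Lemma 1, w.o.p. under this measure,

$$\Big(\sum_e\xi_e\Big)^2\lesssim\mathcal V+\tau^2,\qquad\mathcal V=\sum_e\Big(\xi_e^2+\sum_z\frac{(\hat p_e^a(z)-p_e^a(z))^2}{p_e^a(z)}\Big).\tag{15}$$

The events (14) and (15) depend only on $(X,Z)$. For any event $F$ of this kind and any partial labeling $y_\Pi$,

$$\mathbb P\big(F,\ \mathbb P(Y_\Pi=y_\Pi|X,Z)\ge\tau^{2rD}\big)\le\tau^{-2rD}\,\mathbb P(F|Y_\Pi=y_\Pi).$$

There are polynomially many states. Hence, w.o.p. under $\mathbb P$, (14) and (15) hold whenever the labels on which they condition have posterior probability at least $\tau^{2rD}$.

By (14), pinning the target to a label in its list multiplies this posterior probability by at least $\tau^2$. Every state called by the algorithm arises from the root by such pinnings. By induction on the number of pinned nodes, (14) holds for every called state, and (15) holds for every label in its list.

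Let $\Omega$ be the event that this happens, that Lemma 3 holds with $n^{-B}=\tau^2$, and that the instances of Lemma 2(b) used in Step 3 hold. Then $\Omega$ holds w.o.p. Let $\alpha^\circ_\sigma$ be $\alpha_\sigma$ conditioned on $L_\sigma$. On $\Omega$, every called state satisfies

$$\|\alpha_\sigma-\alpha^\circ_\sigma\|_1\lesssim\tau,\qquad\alpha^\circ_\sigma(a)\lesssim\nu_\sigma(a)\lesssim\mu_i(a),\qquad S_i(Y_i,a)\lesssim1\quad(a\in L_\sigma).\tag{16}$$

*Step 2: propagation of errors.* Define

$$w_j=1-\mu_j(Y_j),\qquad T_{e,j}=\bar s_{e,j}+\sum_{j'\in e,\ j'\succeq j}\bar t_{e,j'}(Z_e).$$

Then $T_{e,j}\lesssim1$. The order within $e$ also ensures that $\mathbb E[T_{e,j}|Y]\lesssim\bar s_{e,j}$. Set $\varepsilon_\sigma=1$ at depth $D$, and otherwise

$$\varepsilon_\sigma^2=n^r\tau^2+n^{5\beta}\sum_{e,j}w_jT_{e,j}\,\varepsilon^2_{\sigma[e,j]}.\tag{17}$$

The sum runs over $e\in\mathcal R$ containing $i$ and over $j\in e\setminus(\Pi\cup\{i\})$. These numbers do not depend on the pinned labels. We claim that on $\Omega$, every called state satisfies

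$$\|\hat\alpha_\sigma-\alpha^\circ_\sigma\|_1\le n^{2\beta}w_i\,\varepsilon_\sigma.\tag{18}$$

The left side is at most $2\sum_{a\ne Y_i}|\hat\alpha_\sigma(a)-\alpha_\sigma^\circ(a)|$. By (16) and $\hat\alpha_\sigma\le n^\beta\nu_\sigma$, this is $\lesssim n^\beta w_i$. So (18) holds if $\varepsilon_\sigma\ge1$, and in particular at depth $D$.

Suppose now that $\varepsilon_\sigma<1$ and that (18) holds for the called children. Fix $a\in L_\sigma$. In (10), first replace each $\alpha$ by $\alpha^\circ$, starting from $j_1$. By (16), this changes $p^a_e(z)$ by $\lesssim\tau Q_e^0(z)$. Next replace each $\alpha^\circ$ by $\hat\alpha$, one node at a time.

The replacement at node $j$ introduces the signed measure $\hat\alpha-\alpha^\circ$, whose total mass is zero. Its effect is at most the bound (18) for $\sigma[e,j]$ times the largest difference $|Q_e(z|y)-Q_e(z|y')|$. Here $y$ and $y'$ differ only at unpinned nodes $j'\succeq j$, where both use listed labels.

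Change these coordinates one at a time, passing through the true label $Y_{j'}$. By the last bound in (16), the difference is $\lesssim Q_e^0(z)\sum_{j'\succeq j}\bar t_{e,j'}(z)^{1/2}$. Thus, for every $z$,

$$\Big(\frac{\hat p_e^a(z)-p^a_e(z)}{Q_e^0(z)}\Big)^2\lesssim\tau^2+n^{4\beta}\sum_jw_j\,\varepsilon_{\sigma[e,j]}^2\sum_{j'\succeq j}\bar t_{e,j'}(z).$$

We have $p_e^a/Q_e^0\in[1/K,K]$, and at most $n^{r-1}$ hyperedges contain $i$. Comparing with (17) gives $\mathcal V+\tau^2\lesssim n^{-\beta}\varepsilon_\sigma^2$. Since $|\log(1+\xi_e)-\xi_e|\le K\xi_e^2$, the bound (15) yields, for large $n$,

$$\Big|\sum_e\log\frac{\hat p_e^a(Z_e)}{p_e^a(Z_e)}\Big|\le\varepsilon_\sigma\qquad\text{for all }a\in L_\sigma.$$

By (9), it follows that $e^{-2\varepsilon_\sigma}\alpha^\circ_\sigma\le\tilde\alpha\le e^{2\varepsilon_\sigma}\alpha^\circ_\sigma$. Hence $\tilde\alpha\lesssim\nu_\sigma$, and the algorithm returns $\tilde\alpha$. Moreover,

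$$\|\tilde\alpha-\alpha_\sigma^\circ\|_1\le14\,\varepsilon_\sigma\sum_{a\ne Y_i}\alpha^\circ_\sigma(a)\lesssim w_i\,\varepsilon_\sigma.$$

This proves (18).

*Step 3: summing over paths.* Expand (17) at a root $\sigma$ with target $i_0$. Each level has total weight at most $n^r$, because $5\beta\le1/2$. Therefore

$$\varepsilon_\sigma^2\le Dn^{rD}\tau^2+n^{5\beta D}\sum_{\text{paths}}\ \prod_{d=1}^Dw_{i_d}T_{e_d,i_d}.\tag{19}$$

A path is a sequence $i_0,e_1,i_1,\dots,e_D,i_D$ with $i_{d-1},i_d\in e_d$. Its nodes are distinct, because earlier targets are pinned. Its hyperedges are distinct, because $e\notin\mathcal R_e$.

Fix a path and let $\Gamma=\{i_0,\dots,i_D\}$. For $j\in\Gamma$, use $\mu_j(b)\le\sqrt{\mu_j(b)/\mu_j(Y_j)}$. Remove from this ratio the hyperedges that contain a second node of $\Gamma$. By Lemma 2(b), the removal costs a factor $n^{o(1)}$, w.o.p. simultaneously for all $\Gamma$, $j$ and $b$. So on $\Omega$,

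$$w_j\lesssim G_j:=\sum_{b\ne Y_j}\Bigg(\frac{\rho_j(b)}{\rho_j(Y_j)}\prod_{e:\ e\cap\Gamma=\{j\}}\frac{\ell_e(b,Y)}{\ell_e(Y_j,Y)}\Bigg)^{1/2}.$$

Given $Y$, the square root of each hyperedge ratio has mean at most $1$. Hence (2) gives $\mathbb E[G_j|Y]\lesssim n^{-c}$.

The variables $G_{i_1},\dots,G_{i_D}$ and $T_{e_1,i_1},\dots,T_{e_D,i_D}$ depend on disjoint sets of observations, so they are independent given $Y$. Thus

$$\mathbb E\Big[\mathbf 1_\Omega\prod_{d=1}^Dw_{i_d}T_{e_d,i_d}\Big]\lesssim n^{-cD}\prod_{d=1}^D\bar s_{e_d,i_d}.$$

Now drop the restrictions that $i_0$ is fixed and that the nodes and hyperedges are distinct. Sum over $(i_0,e_1)$, then over $(i_1,e_2)$, and so on. By (11), each of these sums contributes a factor of at most $rk^2$. The final sum over $i_D$ contributes $n$. With (19), this gives

$$\mathbb E[\mathbf 1_\Omega\varepsilon_\sigma^2]\lesssim n^{rD}\tau^2+n^{1-cD/2}\lesssim n^{-2A-3}.$$

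Finally, (16), (18) and $2\beta\le1/5$ show that the left side of (13) is at most $n^{-A-13/10+o(1)}+2\mathbb P(\Omega^c)$. This proves (13), and hence the theorem. □

## V. The Balanced Constraint

Theorem 2 assumes independent labels. Its accuracy is high enough to accommodate any constraint on the labels that has inverse polynomial probability.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mathcal B$ be a set of labelings with a polynomial time membership test and with $\mathbb P(Y\in\mathcal B)\ge n^{-O(1)}$. Then the guarantees of Theorem 1(i) and (12) are also attained in polynomial time when the prior is conditioned on $\mathcal B$.*

*Proof.* Draw up to $T$ labelings from $\hat P$ and return the first one in $\mathcal B$. Let $b=\mathbb P(Y\in\mathcal B|X,Z)$ and $\hat b=\hat P(\mathcal B)$, and let $\Delta$ be the distance in (12). The output is within $2\Delta/b+(1-\hat b)^T$ of the constrained posterior in total variation.

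Conditioning on $\mathcal B$ multiplies the density of the data by $b/\mathbb P(Y\in\mathcal B)$. The expected error in the constrained model is therefore at most

$$\frac{\mathbb E[2\Delta+b(1-\hat b)^T]}{\mathbb P(Y\in\mathcal B)}\le\frac{3\,\mathbb E\Delta+1/T}{\mathbb P(Y\in\mathcal B)}.$$

This is below any prescribed inverse polynomial when $A$ is a large enough constant and $T$ is a large enough polynomial. The proof of Theorem 1(i) then applies unchanged. □

The model of [1] has two equal communities, edge probabilities $a\log n/n$ and $b\log n/n$, and $\gamma\log n$ samples per node from $P_0$ or $P_1$. Its version with independent labels is admissible, and those labels are balanced with probability at least $1/(n+1)$. So for all constants $a,b,\gamma>0$ and all fixed $P_0\ne P_1$, its posterior can be sampled in polynomial time to any inverse polynomial accuracy. This includes the region below the threshold of [1], where exact recovery is impossible. The same argument handles any fixed number of communities with prescribed linear sizes.

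## VI. Conclusion

For admissible models of bounded arity, $\Omega(\log n)$ informative samples per node make posterior sampling and asymptotically optimal exact recovery possible in polynomial time. Under Hypothesis 1, no smaller order suffices for the whole class. Three cases remain outside these results:

- noiseless observations, and more generally pairs of nodes that share $\Omega(\log n)$ nats;
- channels that are unknown to the algorithm;
- fewer than logarithmically many samples when label frequencies are bounded below by a constant.
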